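\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Lip}[2]{\mathcal{L}_{#1}^{#2}}
\newcommand{\dt}{\Delta t}

\title{Sampled-Data Safety without a Comparison Lemma:
A Boundary Contact Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the sampled-data safety theorem that Shaw Cortez,
Drgo\v{n}a, Tuor, Halappanavar and Vrabie use to certify differentiable
predictive control, and we repair one of its hypotheses. If the state
touches the boundary of the safe set during a sampling period, the sampling
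margin cancels the class-$\mathcal{K}$ term, so the barrier cannot decrease.
No comparison lemma or invariance theorem is needed. For barriers that are
nondecreasing in their time argument, including time-invariant ones, we keep
the original width of the region in which the barrier condition is enforced.
For general time-varying barriers the original statement is false. We prove
it with one term added to that width, and show that the coefficient of this
term cannot be reduced.
\end{abstract}

\section{Introduction}

A learned control policy is cheap to evaluate, but training alone does not
guarantee that it respects state constraints. Control barrier functions
\cite{Ames2019} provide such a guarantee by correcting the policy online.
When the input is held between samples, the barrier inequality is tightened
by a Lipschitz margin that covers the motion during one period
\cite{ShawCortez2021,Breeden2022,Roque2022}.

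In \cite{Source}, this technique was combined with differentiable predictive
control (DPC). Building on \cite{ShawCortez2022}, the tightened inequality
is imposed only in an annulus around the boundary of the safe set, and the
policy acts freely elsewhere. The main result, \cite[Thm.~1]{Source}, asserts
continuous-time safety under bounded disturbances. Its proof recovers the
inequality $\dot h\ge-\alpha(h)$ between samples and applies a localized
comparison lemma. That lemma is derived from the nonsmooth comparison lemma
of \cite{Glotfelter2017}, and the continuation of solutions is referred to
\cite{Roque2022}.

Related proofs also recover a continuous-time inequality and then invoke an
invariance theorem; see \cite[Thm.~1]{Breeden2022},
\cite[Thm.~3]{Bahati2023} and, more recently, \cite[Thm.~1]{Usevitch2026}.
The closest precedent for a direct argument is \cite[Thm.~3]{Breeden2022},
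which integrates a bound on $\ddot h$. That result concerns a time-invariant
barrier, an undisturbed system, a different margin, and a linear $\alpha$
whose slope is at most the sampling rate, so it does not cover the setting
of \cite{Source}.

Our first contribution is a proof in which $\dot h\ge-\alpha(h)$ never
appears. We compare the sampled value of $\alpha(h)$ with its value at an
instant of contact with the boundary, which is zero. This gives $\dot h\ge0$
directly, and one integration finishes the argument. The other ingredients
are known: the Lipschitz estimates come from
\cite{ShawCortez2021,Breeden2022,Roque2022,Source}, a buffer of size speed
times period is used in \cite{Kaynama2014,Source}, and passing to the last
zero of a function is a classical device.

Our second contribution is a necessary correction. The annulus of
\cite{Source} is wide enough for the motion of the state, but not for
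simultaneous inward motion of the boundary. A scalar example satisfies all
hypotheses of \cite[Thm.~1]{Source} and leaves the safe set in the first
period. We therefore add $\mu\dt$ to the required width, where $\dt$ is the
period and $\mu\ge0$ bounds $-\partial h/\partial t$. Nothing changes when
$\mu=0$, and no smaller multiple of $\mu\dt$ suffices in general. The
barrier inequality, its margin and the class of controllers remain those of
\cite{Source}. Safety needs bounds only on the region swept by the annulus.
For existence of solutions we also use a speed bound on the safe set, as the
original proof does.

\subsubsection*{Notation}
The sampling times are $t_k=k\dt$, $k=0,1,\dots$, and $x_k=x(t_k)$. Norms
are Euclidean or induced, and $\cB_r(y)$ is the closed ball of radius $r$
about $y$. A class-$\mathcal{K}$ function on $\R_{\ge0}$ is continuous,
strictly increasing and zero at zero.

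\section{Background}

We recall the setting of \cite{Source}. The system is
\begin{equation}\label{eq:sys}
 \dot x=f(x)+g(x)u+w(t),
\end{equation}
with $f$ and $g$ locally Lipschitz on an open domain $\cX\subseteq\R^n$. The
input lies in a compact set $\cU$, on which $\|u\|\le\bar u$. The
disturbance is piecewise continuous, with $\|w(t)\|\le\bar w$.

The barrier $h$ is continuously differentiable on $\cX\times\R$. Since
\cite{Source} allows the following sets to extend beyond $\cX$, we regard
$h$ as defined and continuous on $\R^n\times\R$. For $a,b>0$, the safe set
and the annulus are
\begin{align*}
 \cC(t)&=\{x\in\R^n: h(x,t)\ge0\},\\
 \cA(t)&=\{x\in\R^n: -b\le h(x,t)\le a\},
\end{align*}
and $\partial\cC(t)$ denotes the zero set of $h(\cdot,t)$. Let $\bar\cC$ and
$\bar\cA$ be the unions of $\cC(t)$ and $\cA(t)$ over $t\ge0$, and let
$\cD=\bar\cC\cup\bar\cA$.

Let $\alpha:\R\to\R$ be locally Lipschitz and of class $\mathcal{K}$ on
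$\R_{\ge0}$. Unless stated otherwise, constants need only be valid for
$x\in\bar\cA\cap\cX$, $u\in\cU$ and $t\ge0$. They are a bound
$\|\frac{\partial h}{\partial x}\|\le\bar h_x$, a speed bound
\begin{equation}\label{eq:speed}
 \|f(x)+g(x)u\|\le\chi,\qquad \eta:=\chi+\bar w,
\end{equation}
and Lipschitz constants $\Lip{hf}{z},\Lip{hg}{z},\Lip{ht}{z},
\Lip{\alpha h}{z}$, in the variable $z\in\{x,t\}$, of
$\frac{\partial h}{\partial x}f$, $\frac{\partial h}{\partial x}g$,
$\frac{\partial h}{\partial t}$ and $\alpha\circ h$, respectively. We write
the margin coefficient of \cite{Source} as $\bar\nu=\nu_\psi+\nu_\alpha$,
where
\begin{align*}
 \nu_\psi&=(\Lip{hf}{x}+\Lip{hg}{x}\bar u+\Lip{ht}{x})\eta
          +\Lip{hf}{t}+\Lip{hg}{t}\bar u+\Lip{ht}{t},\\
 \nu_\alpha&=\Lip{\alpha h}{x}\eta+\Lip{\alpha h}{t}.
\end{align*}
The undisturbed derivative of $h$ is
\[
 \psi(x,u,t)=\tfrac{\partial h}{\partial x}(x,t)\big(f(x)+g(x)u\big)
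 +\tfrac{\partial h}{\partial t}(x,t).
\]
Let $x,y\in\bar\cA\cap\cX$ and $s,t\ge0$ satisfy $\|x-y\|\le\eta\dt$ and
$|t-s|\le\dt$. Changing one variable at a time gives, for $u\in\cU$,
\begin{align}
 |\psi(x,u,t)-\psi(y,u,s)|&\le\nu_\psi\dt,\label{eq:psi}\\
 |\alpha(h(x,t))-\alpha(h(y,s))|&\le\nu_\alpha\dt.\label{eq:alpha}
\end{align}
Finally, let
\[
 \bar h=\sup\{h(x,t): t\ge0,\ y\in\partial\cC(t),\
 x\in\cX\cap\cB_{\eta\dt}(y)\}.
\]

\begin{definition}[\cite{Source}]\label{def:barrier}
The function $h$ is an \emph{SD-ZCBFII} (a sampled-data zeroing control
barrier function of type II) if $\bar\cA$ is compact, $a>\bar h$, and for
each $k$ and $x\in\cA(t_k)\cap\cX$ some $u\in\cU$ satisfies
\begin{equation}\label{eq:cbf}
 \psi(x,u,t_k)+\alpha(h(x,t_k))\ge\bar\nu\dt+\bar h_x\bar w.
\end{equation}
\end{definition}

We call a feedback \emph{admissible} if it applies $u_k=u(x_k,t_k)\in\cU$
almost everywhere on $[t_k,t_{k+1}]$, and $(x_k,u_k)$ satisfies
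\eqref{eq:cbf} whenever $x_k\in\cA(t_k)$.

Beyond calculus, we use only the basic existence theorem for differential
equations \cite[Thm.~54, Prop.~C.3.6]{Sontag1998}, applied period by period.
From $x_k\in\cX$, the closed loop has a unique maximal, locally absolutely
continuous solution $x:[t_k,T)\to\cX$. If $T<\infty$, no compact subset of
$\cX$ contains its image. Along a solution we write $H(t)=h(x(t),t)$, which
is also locally absolutely continuous.

\section{A Direct Proof of Sampled-Data Safety}

We begin with the contact argument, which does not involve the width of the
annulus.

\begin{lemma}\label{lem:contact}
Let $x$ solve \eqref{eq:sys} on $[t_k,\tau]\subseteq[t_k,t_{k+1}]$ under an
admissible feedback. Suppose that $0\le H(t_k)\le a$, and that $H(t)\ge-b$
and $\|x(t)-x_k\|\le\eta\dt$ on $[t_k,\tau]$. Then $H(\tau)\ge0$.
\end{lemma}

\begin{proof}
Suppose $H(\tau)<0$, and let $\sigma$ be the last zero of $H$ in
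$[t_k,\tau]$. Then $x_k\in\cA(t_k)$, and $x(t)\in\cA(t)$ on $[\sigma,\tau]$.
Since $\alpha(H(\sigma))=0$, \eqref{eq:alpha} gives
$\alpha(H(t_k))\le\nu_\alpha\dt$. By \eqref{eq:psi} and \eqref{eq:cbf}, for
almost every $t\in[\sigma,\tau]$,
\begin{align*}
 \dot H(t)&\ge\psi(x(t),u_k,t)-\bar h_x\bar w\\
 &\ge\psi(x_k,u_k,t_k)-\nu_\psi\dt-\bar h_x\bar w\\
 &\ge\nu_\alpha\dt-\alpha(H(t_k))\ \ge\ 0.
\end{align*}
Hence $H(\tau)\ge H(\sigma)=0$, a contradiction.
\end{proof}

Next, let $\mu\ge0$ satisfy $\frac{\partial h}{\partial t}(x,t)\ge-\mu$ for
$x\in\bar\cA\cap\cX$ and $t\ge0$. The bound $\bar h_t$ on
$|\frac{\partial h}{\partial t}|$ from \cite[Sec.~II]{Source} is one choice.
The corrected width condition is
\begin{equation}\label{eq:width}
 a>\bar h+\mu\dt.
\end{equation}
If $h$ is nondecreasing in $t$, we take $\mu=0$, and \eqref{eq:width} is
already part of Definition~\ref{def:barrier}.

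\begin{theorem}\label{thm:main}
Let $h$ be an SD-ZCBFII satisfying \eqref{eq:width}. Under any admissible
feedback, the maximal solution from $x_k\in\cC(t_k)\cap\cX$ satisfies
\begin{equation}\label{eq:safe}
 x(t)\in\cC(t)\quad\text{for all }t\in[t_k,T).
\end{equation}
If the speed bound \eqref{eq:speed} also holds on $\bar\cC\cap\cX$, then:
\begin{enumerate}
\item[a)] The solution exists and is safe on $[t_k,t_{k+1}]$ if
$\cD\subseteq\cX$ or $\cB_{\eta\dt}(x_k)\subseteq\cX$.
\item[b)] The solution exists and is safe on $[t_k,\infty)$ if
$\cD\subseteq\cX$.
\end{enumerate}
When $\cD\subseteq\cX$, boundedness of $\bar\cC$ may replace the speed bound
on $\bar\cC$.
\end{theorem}

\begin{proof}
\emph{Safety.} By induction over periods, it suffices to prove
\eqref{eq:safe} for $t\le t_{k+1}$. If it fails there, continuity gives
$\tau\le t_{k+1}$ with $H(\tau)<0$ and $H\ge-b$ on $[t_k,\tau]$.

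We claim that $H<a$ on $[t_k,\tau]$. Otherwise, let $s$ be the last time in
this interval with $H(s)=a$, and let $\sigma\in(s,\tau)$ be a zero of $H$.
On $[s,\tau]$ the state is in the annulus, so its speed is at most $\eta$.
Thus $x(s)$ is within $\eta\dt$ of $x(\sigma)\in\partial\cC(\sigma)$, and
\[
 a=h(x(s),s)\le h(x(s),\sigma)+\mu\dt\le\bar h+\mu\dt,
\]
contrary to \eqref{eq:width}. The state is therefore in the annulus
throughout $[t_k,\tau]$, and so $\|x(t)-x_k\|\le\eta\dt$ there.
Lemma~\ref{lem:contact} gives $H(\tau)\ge0$, a contradiction.

\emph{Existence.} Suppose $T<\infty$. By \eqref{eq:safe} and the speed bound
on $\bar\cC\cap\cX$, the solution stays in $\cB_R(x_k)$ with
$R=\eta(T-t_k)$. If $\cB_{\eta\dt}(x_k)\subseteq\cX$, this forces
$T>t_{k+1}$, since the solution cannot stay in a compact subset of $\cX$.
If instead of the speed bound we know that $\bar\cC$ is bounded, the
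solution still stays in some $\cB_R(x_k)$. In either case it stays in the
projection to $\R^n$ of the compact set
\[
 \{(y,t)\in\cB_R(x_k)\times[t_k,T]: h(y,t)\ge0\}.
\]
When $\cD\subseteq\cX$, that projection is a compact subset of $\cX$. This
is impossible, so then $T=\infty$.
\end{proof}

Parts a) and b) correspond to the two parts of \cite[Thm.~1]{Source}. Its
remaining case, in which $\cD\not\subseteq\cX$ and a solution starting in
$\cC(0)$ is assumed to stay in $\cX$ for all time, is \eqref{eq:safe} with
$k=0$ and $T=\infty$.

The speed bound on the safe set is taken from \cite{Source}, where $\chi$ is
introduced as a bound on $\cD$ and the proof applies it to every safe state.
If $\chi$ is computed on $\bar\cA$ alone, \eqref{eq:safe} still holds, but
existence can fail. For example, take $\dot x=x^2+u$, $\cU=[-1,1]$, $h=x$,
$\alpha(s)=s$, $a=b=1/2$ and $\dt=1/10$. On $\bar\cA$ we have $\eta=5/4$ and
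$\bar\nu=5/2$, so $\bar h=1/8$ and $u=1$ satisfies \eqref{eq:cbf}. Yet the
solution from $x_0>10$ with $u_0=0$ escapes to infinity before $t_1$.

Lemma~\ref{lem:contact} also shows what survives without \eqref{eq:width}.
Suppose that \eqref{eq:speed} holds on $\cD\cap\cX$. The displacement
hypothesis of the lemma is then automatic while $H\ge-b$, so no violation
occurs in a period that starts in $\cC(t_k)\cap\cA(t_k)$, whatever the value
of $a$. The uncorrected theorem can therefore fail in only one way: a state
sampled with $h>a$ becomes unsafe before the next sample. The proof in
\cite{Source} asserts that $a>\bar h$ excludes this event.
Section~\ref{sec:examples} shows that it does not.

\section{Application to Differentiable Predictive Control}

DPC trains a neural policy offline by differentiating a predictive control
loss through a model of the closed loop. For safety, all that matters is
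that the result is a map $\pi:\R^n\times\R\to\cU$. The controller of
\cite{Source} applies $u_k=\pi(x_k,t_k)$ if $x_k\notin\cA(t_k)$, and
otherwise selects
\begin{equation}\label{eq:filter}
\begin{aligned}
 u_k\in{}&\operatorname*{argmin}_{u\in\cU}\ \|u-\pi(x_k,t_k)\|^2\\
 &\text{subject to \eqref{eq:cbf} at }x=x_k.
\end{aligned}
\end{equation}
We obtain \cite[Thm.~2]{Source} with the corrected width.

\begin{theorem}\label{thm:dpc}
Let $h$ be an SD-ZCBFII satisfying \eqref{eq:width}, and let
$x(0)\in\cC(0)\cap\cX$. For every $\pi$, this controller keeps
$x(t)\in\cC(t)$ for as long as the solution exists. The solution exists for
all $t\ge0$ if $\cD\subseteq\cX$ and either $\bar\cC$ is bounded or
\eqref{eq:speed} holds on $\bar\cC$.
\end{theorem}

\begin{proof}
The feasible set of \eqref{eq:filter} is compact, and it is nonempty by
Definition~\ref{def:barrier}. A minimizer therefore exists. Any choice of
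minimizers is an admissible feedback, so Theorem~\ref{thm:main} applies.
\end{proof}

\section{Numerical Examples}\label{sec:examples}

Our first example shows that the correction is needed. Take $\dot x=u$ on
$\cX=\R$, with $\cU=[-1,1]$, $\bar w=0$ and $\dt=b=1$. For $1<a<3/2$ and
$0<\omega\le1/6$, let
\[
 h(x,t)=x-r(t),\quad r(t)=\frac{\sin\omega t}{2\omega},\quad
 \alpha(s)=\omega s.
\]
The set $\bar\cA$ is a compact interval, and $\cD\subseteq\cX$. The
following constants are valid for all $x$ and $t$:
\begin{gather*}
 \chi=\eta=\bar u=\bar h_x=1,\qquad \mu=1/2,\\
 \Lip{\alpha h}{x}=\omega,\qquad \Lip{\alpha h}{t}=\Lip{ht}{t}=\omega/2.
\end{gather*}
The other Lipschitz constants vanish, so $\bar\nu=2\omega$. Since
$\partial\cC(t)=\{r(t)\}$, we have $\bar h=1<a$. On $\cA(t)$,
\[
 \psi(x,1,t)+\alpha(h(x,t))\ge\tfrac12-\omega\ge2\omega=\bar\nu\dt.
\]
Thus $h$ is an SD-ZCBFII, and the feedback equal to $1$ on $\cA(t_k)$ and to
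$-1$ elsewhere is admissible. All hypotheses of \cite[Thm.~1]{Source} hold.

Because $r(1)\to1/2$ as $\omega\to0$, we can choose $\omega$ and $x_0$ with
$a<x_0<1+r(1)$. Then $H(0)=x_0>a$, so $u_0=-1$ and
\[
 H(1)=x_0-1-r(1)<0.
\]
For instance, $\omega=0.1$, $a=1.1$ and $x_0=1.2$ give $H(1)\approx-0.299$.
The controller of Theorem~\ref{thm:dpc} with $\pi\equiv-1$ produces the same
violation. The construction works for every $a$ strictly between $\bar h=1$
and $\bar h+\mu\dt=3/2$. Consequently, $\mu\dt$ in \eqref{eq:width} cannot
be replaced by $c\mu\dt$ for any constant $c<1$.

Our second example is the simulation in \cite[Sec.~V]{Source}, where this
failure cannot occur. There $\dot x=x+u+w$, with $|u|\le2$, $|w|\le0.3$,
$\dt=0.01$ and $a=0.03$. The barrier is $h=0.2-e^2$, where $e=x-x_r$ and
$x_r(t)=0.5\sin(0.5t)$. In the safe set,
\begin{align*}
 |\dot e|&=|e+(x_r-\dot x_r)+u+w|\\
 &\le\sqrt{0.2}+\sqrt5/4+2.3<3.31.
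\end{align*}
To pass from $h=a$ to $h=0$, the error $|e|$ must grow by
$\sqrt{0.2}-\sqrt{0.17}>0.0349$, which takes more than one period. Excluding
such a passage is the only use of \eqref{eq:width} in our proof, so the
annulus chosen in that simulation is wide enough.

\section{Conclusion}

We proved safety for the annular sampled-data barrier of \cite{Source} by
evaluating its class-$\mathcal{K}$ term at a boundary contact. The argument
uses only $\alpha(0)=0$ and the Lipschitz constants already present in the
margin, and it removes both comparison lemmas from the original proof. The
original annulus suffices when the barrier is nondecreasing in time. In
general it does not, and adding $\mu\dt$ to the required width restores the
guarantee with the best possible coefficient.

\end{document}
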